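# The strength of critical-set inequalities and few-row cuts for cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs over $[0,1]^n$ in which at most $K$ variables may be nonzero, and we ask what cuts derived from a few rows can achieve when no binary variables are added. First, we characterize the points that single-row cuts can remove. A point satisfying the surrogate constraint violates a cut derived from some row it satisfies iff it violates a generalized critical-set inequality of a 0–1 row it satisfies. It follows that, in the limit, cuts from critical-set disjunctions are as strong as cuts from all two-term disjunctions, and at least as strong as single-row cuts of every rank. Then, we show that cuts from $t$ aggregated rows are worth between $t/2$ and $t$ units of $K$. They can refute any infeasible instance whose LP relaxation becomes empty when $K$ is lowered by $t/2$, and no instance whose relaxation stays nonempty when $K$ is lowered by $t$. For $t<K$ both constants are best possible. Corresponding bounds hold, instance by instance, for branch-and-cut trees under Bienstock's branching rule.

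*Keywords:* Cardinality constraint; Critical-set inequality; Aggregation; Disjunctive programming; Branch-and-cut; Lifting

## 1. Introduction

Write $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, and fix a positive integer $K$. An instance of the *cardinality-constrained linear programming problem* (CCLP) has the form

$$
\begin{aligned}
\text{maximize}\quad & cx\\
\text{subject to}\quad & a^ix\ge b_i \qquad i\in M &&(1)\\
& x\in X, &&(2)
\end{aligned}
$$

where $X$ is the set of points of $[0,1]^n$ with at most $K$ nonzero coordinates. In the LP relaxation, (2) is replaced with $x\in[0,1]^n$ and the *surrogate constraint*

$$\sum_{j\in N}x_j\le K. \tag{3}$$

We work under the following assumptions.

**Assumption 1.** $K\le n-1$.

**Assumption 2.** Cuts and branching constraints involve the variables $x$ only.

Assumption 1 merely excludes the case in which $X$ is the whole cube. Assumption 2 defines the approach we study, proposed for CCLP by Bienstock (1996) and advocated more generally by de Farias, Johnson, and Nemhauser (2001). The data may have any signs.

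We call an inequality $ax\ge b$ a *row*, and a *covering row* if $a\ge0$. Polyhedral work on CCLP has centered on the single-row polytope

$$P=\operatorname{conv}\{x\in X: ax\ge b\}.$$

For covering rows, Bienstock (1996) gave the *critical-set inequalities*. Kozyreff and de Farias (2015) generalized them, derived lifted surrogate inequalities, and reported that these cuts can speed up branch-and-cut considerably. Rows with negative coefficients were treated by de Farias and Nemhauser (2003), and cuts from several rows of the simplex tableau by Kim, Tawarmalani, and Richard (2019).

This work raises two questions. How much could be gained by finding further families of inequalities for $P$? And how far can cuts from one row, or from a few rows, take us on an instance with many rows? For pure integer programs, cuts from one aggregated row include the Chvátal–Gomory cuts, so they eventually give the integer hull. The issue there is the strength of each round (Bodur, Del Pia, Dey, Molinaro, & Pokutta, 2018). We show that CCLP behaves differently.

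Our first result is that all facets of all the polytopes $P$ together detect no point of the LP relaxation that critical-set inequalities cannot detect (Theorem 1). The critical-set inequality may belong to a different row, so the natural way to use it is as a disjunction. We find the exact limit of the resulting cuts, and show that no other two-term disjunction improves on it (Theorem 2).

Our second result measures all cuts from $t$ rows, of any rank. Let $z^*$ be the optimal value of CCLP. Let $z(s)$ be that of the LP relaxation when the right-hand side of (3) is $s$. Take $\gamma>z^*$ and add the cutoff row $cx\ge\gamma$. Then cuts from $t$ rows can prove that no solution has value at least $\gamma$ whenever $\gamma>z(K-t/2)$, and never when $\gamma\le z(K-t)$ (Theorem 4). Theorem 5 is the counterpart for branch-and-cut.

For $T\subseteq N$ we write $\overline T=N\setminus T$, $x(T)=\sum_{j\in T}x_j$, and $\chi^T$ for the incidence vector of $T$. The unit vectors are $e_j$, and $\mathbf 1=\chi^N$. The parts of a partition may be empty.

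Section 2 contains elementary bounds. In Section 3 we characterize the points that single-row cuts can remove. In Section 4 we study the limit of repeated cutting. In Section 5 we turn to cutting-plane proofs and lifted critical-set inequalities, and in Section 6 to branch-and-cut. Section 7 gives conclusions and an open problem.

## 2. Elementary bounds

In this section we introduce the points that cuts from $t$ rows cannot remove, and we give first conditions for a point to be of this kind.

**Definition 1.** A *$t$-row cut*, derived from $t$ given rows, is a linear inequality that holds at every point of $X$ satisfying those rows. A point $x\in[0,1]^n$ is *$t$-immune* if it satisfies every cut derived from $t$ rows that it satisfies.

The rows need not be distinct. Every point of $X$ is $t$-immune.

The next proposition rests on the usual count of fractional coordinates at a vertex. The symmetry argument in (ii) is familiar from consensus halving (Goldberg, Hollender, Igarashi, Manurangsi, & Suksompong, 2022).

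**Proposition 1.** *Let $t\ge0$ be an integer and $x\in[0,1]^n$. Suppose that*

(i) *$x(N)\le K-t$, or*

(ii) *$n=2K-t$ and $x=\frac12\mathbf 1$.*

*Then $x$ is $t$-immune, and $x\in\operatorname{conv}\{y\in X:Ly=Lx\}$ for every matrix $L$ with $t$ rows.*

**Proof.** Both claims follow if, for every such $L$ and every $\pi\in\mathbb R^n$, the polytope

$$\Pi=\{y\in[0,1]^n:Ly=Lx,\ \pi y=\pi x\}$$

meets $X$. A vertex of $\Pi$ has at most $t+1$ fractional coordinates.

In case (i), take a vertex $y$ minimizing $y(N)$, so that $y(N)\le K-t$. If $y$ is integral, then $y\in X$. Otherwise $y$ has at most $K-t-1$ ones, and again $y\in X$.

In case (ii), take any vertex $y$. Then $\mathbf 1-y\in\Pi$, and one of these two points has at least $\lceil (n-t-1)/2\rceil=n-K$ zeros. □

**Definition 2.** For $q\ge1$, $W_q$ is the set of points $x\in[0,1]^n$ such that

$$\sum_{i=1}^{q}\lceil x(T_i)\rceil\le K\quad\text{for every partition }T_1,\dots,T_q\text{ of }N. \tag{4}$$

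Because $K$ is an integer, we may drop one of the ceilings in (4) without changing the condition. The sets $W_q$ are compact. The set $W_1$ is the part of the cube given by (3), and $W_{K+1}=X$.

**Proposition 2.** *Every $t$-immune point belongs to $W_{t+1}$.*

**Proof.** Let $x$ be $t$-immune and let $T_1,\dots,T_{t+1}$ be a partition. The covering row $y(T_i)\ge x(T_i)$ forces at least $\lceil x(T_i)\rceil$ nonzero coordinates in $T_i$. Hence the first $t$ of these rows yield the cut

$$y(T_{t+1})\le K-\sum_{i=1}^{t}\lceil x(T_i)\rceil, \tag{5}$$

which must hold at $y=x$. □

**Proposition 3.** *If $x\in W_q$ has more than $K$ nonzero coordinates, then $x(N)\le K-(q-1)/2$.*

**Proof.** For a subset $T$ of the support of $x$, call $|T|-x(T)$ its *deficit*. A minimal set with deficit at least $1/2$ has deficit less than 1, since it is either a singleton or the union of two sets of deficit less than $1/2$. Any set with deficit less than 1 has $\lceil x(T)\rceil=|T|$.

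Remove such minimal sets from the support, one after another. If the process stops before $q-1$ sets have been found, the rest of the support has deficit less than $1/2$. Then (4) bounds the size of the support by $K$, a contradiction. So we find $q-1$ sets. Applied to them and to their common complement, (4) gives $x(N)+(q-1)/2\le K$. □

This proof is valid for every integer $K$, a fact we use in Section 5.

## 3. Critical-set inequalities and single-row cuts

We now prove the converse of Proposition 2 for $t=1$.

Given a covering row, Kozyreff and de Farias (2015) call a set $C$ *$d$-critical* if the $d$ largest coefficients in $C$ and the $K-d$ largest in $\overline C$ add up to less than the right-hand side. The corresponding *generalized critical-set inequality* is $y(C)\le d-1$. We also allow $d=1$.

We need these inequalities only for 0–1 rows $y(T)\ge\beta$. With $k=\lceil\beta\rceil\in\{1,\dots,K\}$, $C=\overline T$ and $d=K-k+1$, the inequality is

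$$y(\overline T)\le K-k. \tag{6}$$

This is (5) for $t=1$.

Let $A_j=\{1,\dots,j\}$ and $A_0=\emptyset$.

**Theorem 1.** *Let $x\in[0,1]^n$.*

(i) *Let $a_1\ge\dots\ge a_n$ be real numbers, and suppose that*

$$\lceil x(A_j)\rceil+x(\overline{A_j})\le K,\qquad j=0,\dots,n. \tag{7}$$

*Then $x\in\operatorname{conv}\{y\in X:ay=ax\}$. In particular, $x\in P$ whenever $ax\ge b$.*

(ii) *The point $x$ is 1-immune iff $x\in W_2$. If $x$ satisfies (3) and is not 1-immune, then it violates the inequality (6) of a 0–1 covering row that it satisfies.*

**Proof.** We begin with (i). If $x(N)\le K-1$, Proposition 1 applies. Otherwise $\theta=K-x(N)$ lies in $[0,1)$. Put

$$k_j=\lceil x(A_j)\rceil,\qquad \rho_j=k_j-x(A_j),\qquad u_j=k_j-k_{j-1}.$$

Then $u$ is a 0–1 vector with $K$ ones, $\rho_0=0$, and $\rho_n=\theta$. Condition (7) says that $0\le\rho_j\le\theta$ for all $j$. Moreover,

$$x_j=u_j-\rho_j+\rho_{j-1}. \tag{8}$$

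If $\theta=0$, then $x=u\in X$. So let $\theta>0$.

We first decompose $x$ as in systematic sampling (Madow, 1949). For $\tau\in[0,\theta)$ define

$$w^\tau_j=u_j-[\rho_j>\tau]+[\rho_{j-1}>\tau],$$

where a bracket equals 1 if its condition holds and 0 otherwise. By (8), $\rho_j\ge\rho_{j-1}$ when $u_j=1$, and $\rho_j\le\rho_{j-1}$ when $u_j=0$. Thus $w^\tau$ is a 0–1 vector. It satisfies

$$u(A_j)-w^\tau(A_j)=[\rho_j>\tau], \tag{9}$$

so it has $K-1$ ones. Since $0\le\rho_j\le\theta$, integrating (9) gives

$$x=(1-\theta)u+\int_0^\theta w^\tau\,d\tau .$$

Hence $x$ lies in the pyramid $R$ with apex $u$ whose base is the convex hull of the finitely many vectors $w^\tau$.

It suffices to prove that every vertex $v$ of $R\cap\{y:ay=ax\}$ lies in $\operatorname{conv}\{y\in X:ay=av\}$. Such a vertex belongs to an edge of $R$. If it belongs to the base, then $v(N)=K-1$ and Proposition 1 applies. Otherwise

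$$v=(1-\lambda)u+\lambda w$$

for some $\lambda\in[0,1]$ and some $w=w^\tau$.

By (9), the nonzero entries of $u-w$ are $+1,-1,\dots,-1,+1$, in this order. Let $f$ and $l$ be the positions of the first and the last of them, possibly equal. Because $a$ is nonincreasing, the alternating sum $D=a(u-w)$ satisfies

$$a_l\le D\le a_f .$$

Take $h=f$ if $D\ge0$, and $h=l$ if $D<0$. In both cases $D=\mu a_h$ for some $\mu\in[0,1]$. Since $u_h=1$ and $w_h=0$, the points

$$y'=u-\lambda\mu e_h,\qquad y''=w+(1-\lambda)\mu e_h$$

belong to $X$. They satisfy

$$(1-\lambda)y'+\lambda y''=v,\qquad ay'=au-\lambda D=av,\qquad ay''=aw+(1-\lambda)D=av.$$

This proves (i).

A point of $W_2$ satisfies (7) under every ordering of the variables, so by (i) it is 1-immune. The converse is Proposition 2. Finally, let $x\notin W_2$ satisfy (3). There is a set $T$ with $x(\overline T)>K-k$, where $k=\lceil x(T)\rceil$. By (3), $1\le k\le K$. So $x$ violates (6) for the row $y(T)\ge x(T)$. □

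Once a row is sorted, (7) can be checked in $O(n)$ time. If $x$ satisfies the row and (7), no separation routine for that row can succeed.

**Example 1.** Take $K=3$ and the row

$$11x_1+10x_2+9x_3+8x_4+5x_5+2x_6+2x_7+x_8\ge21$$

of Kozyreff and de Farias (2015, Example 1). The point $x=\frac12(e_1+\dots+e_5)$ satisfies (7). Here $u=e_1+e_3+e_5$, $w=e_2+e_4$, and $D=7$. Thus $x$ is the midpoint of the feasible points $\frac{15}{22}e_1+e_3+e_5$ and $\frac7{22}e_1+e_2+e_4$. In fact $x\in W_2$, so no other row that it satisfies gives a violated cut either.

The characterization extends to two covering rows if the cut, like (5), has nonnegative coefficients. We use the fact that the incidence matrix of the union of two laminar families is totally unimodular. This is due to Edmonds; see Schrijver (2003, Theorem 41.11).

**Proposition 4.** *A point $x\in[0,1]^n$ satisfies every cut $\pi y\le\pi_0$ with $\pi\ge0$ that is derived from two covering rows it satisfies iff $x\in W_3$.*

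**Proof.** Necessity follows from (5). Let $x\in W_3$, and let $a^1,a^2\ge0$ be the coefficient vectors of the rows. Sort $N$ by nonincreasing $a^i_j$, and let $\mathcal A_i$ be the chain of nonempty initial segments. Define

$$R=\{y\in[0,1]^n: y(A)\ge\lceil x(A)\rceil\ \ \forall A\in\mathcal A_1\cup\mathcal A_2\}.$$

Each $a^i$ is a nonnegative combination of the vectors $\chi^A$, $A\in\mathcal A_i$. So $a^iy\ge a^ix$ on $R$.

We claim that $\min\{y(N):y\in R,\ y\ge x\}\le K$. This program is feasible, as $y=\mathbf 1$ shows. Its dual maximizes

$$\sum_A\mu_A\lceil x(A)\rceil+\sum_{j\in N}(\nu_jx_j-\omega_j)$$

over $\mu,\nu,\omega\ge0$ with $\sum_{A\ni j}\mu_A+\nu_j-\omega_j=1$ for all $j$. By total unimodularity it has an integral optimal solution. Choose one with $\sum_A\mu_A$ minimum.

Suppose that the multipliers of one chain add up to 2 or more, and let $A$ be its smallest member with $\mu_A\ge1$. Then $\omega_j\ge1$ for all $j\in A$. Lowering $\mu_A$ and these $\omega_j$ by 1 changes the objective by $|A|-\lceil x(A)\rceil\ge0$, contrary to our choice.

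So each chain uses at most one set, with multiplier 1. Call these sets $A$ and $B$, taking the empty set for an unused chain. The dual value is at most

$$\lceil x(A)\rceil+\lceil x(B)\rceil-|A\cap B|+x(\overline{A\cup B})
\le\lceil x(A)\rceil+\lceil x(B\setminus A)\rceil+x(\overline{A\cup B})\le K .$$

This proves the claim.

The polytope $\{y\in R:y(N)\le K\}$ is integral and contains a point $y\ge x$. Hence it has a 0–1 vertex $y$ with $\pi y\ge\pi x$. That vertex lies in $X$ and satisfies both rows, so $\pi x\le\pi_0$. □

## 4. The limit of repeated cutting

We now allow cuts to be derived from earlier cuts. From here on, $Q\subseteq[0,1]^n$ is a polytope, for instance the LP relaxation of CCLP, and $t\ge1$.

**Definition 3.** A *stage* is a polytope obtained from $Q$ by adding finitely many cuts in sequence, each derived from $t$ rows that are valid for the polytope at hand. The intersection of all stages is $Q_t$. When only covering rows are allowed, we denote it by $Q_t^+$.

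Thus the rows may be arbitrary aggregations of original constraints, bounds and earlier cuts. By induction, every $t$-immune point of $Q$ belongs to every stage.

The intersection of two stages is a stage, since their cuts can be added one sequence after the other. Countably many stages already have intersection $Q_t$. Hence there are stages $Q^1\supseteq Q^2\supseteq\cdots$ whose intersection is $Q_t$. The same holds for $Q_t^+$ and for the closures of Theorem 2 below.

We use two standard facts about compact sets $Y_1\supseteq Y_2\supseteq\cdots$ in $\mathbb R^n$. If their intersection is empty, then some $Y_r$ is empty. Also,

$$\bigcap_r\operatorname{conv}Y_r=\operatorname{conv}\bigcap_rY_r. \tag{10}$$

A *two-term disjunction* is a pair of linear inequalities such that every point of $X$ satisfies at least one of them. A cut from it is an inequality valid for both resulting pieces of the current polytope (Balas, 1979). The *critical-set disjunctions* are

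$$x(T)\le k-1\quad\text{or}\quad x(\overline T)\le K-k,\qquad T\subseteq N,\ k\in\mathbb Z. \tag{11}$$

The compactness argument in the next proof is the usual one for disjunctive closures; see Owen and Mehrotra (2001) and Averkov (2011). What is new is that the disjunctions (11) suffice.

**Theorem 2.** *Define $Q_\vee$ and $Q_{\rm cs}$ as in Definition 3, using cuts from all two-term disjunctions and from the disjunctions (11), respectively. Then*

$$Q_\vee=Q_{\rm cs}=\operatorname{conv}(Q\cap W_2)\subseteq Q_1 .$$

**Proof.** The last inclusion follows from Theorem 1.

Let $x\in W_2$, and consider a disjunction "$\alpha y\le\alpha_0$ or $\pi y\le\pi_0$". By Theorem 1(i), some $y\in X$ has $\alpha y=\alpha x$ and $\pi y\ge\pi x$. Since $y$ satisfies the disjunction, so does $x$. Therefore

$$\operatorname{conv}(Q\cap W_2)\subseteq Q_\vee\subseteq Q_{\rm cs}.$$

Now let $H$ be the set of points satisfying one given disjunction (11). Then $Q_{\rm cs}\subseteq\operatorname{conv}(Q^r\cap H)$ for all $r$. By (10), $Q_{\rm cs}\subseteq\operatorname{conv}(Q_{\rm cs}\cap H)$. So each extreme point $x$ of $Q_{\rm cs}$ satisfies every disjunction (11). Taking $k=\lceil x(T)\rceil$ shows that $x\in W_2$. □

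To treat $t$-row cuts we need two lemmas. In both, $Z\subseteq N$ and

$$F=\{x\in Q_t:x(Z)=0\}.$$

**Lemma 1.** *If the rows $g^ix\ge\beta_i$, $i=1,\dots,t$, are valid for $F$, then*

$$F\subseteq\operatorname{conv}\{y\in X:\ y(Z)=0,\ g^iy\ge\beta_i\ \ \forall i\}.$$

*For covering rows, the same is true with $Q_t^+$ in place of $Q_t$.*

**Proof.** Let $\varepsilon>0$. For each $i$, the compact sets

$$\{x\in Q^r:g^ix+r\,x(Z)\le\beta_i-\varepsilon\},\qquad r=1,2,\dots,$$

decrease and have empty intersection. So, for some $r$, all $t$ rows $g^ix+r\,x(Z)\ge\beta_i-\varepsilon$ are valid for $Q^r$. They are covering rows if the given ones are.

The points of $X$ that satisfy these rows have a polytope as their convex hull. Its defining inequalities are $t$-row cuts, so it contains $F$. A point of $F$ can only be a convex combination of points with $y(Z)=0$. Hence

$$F\subseteq\operatorname{conv}\{y\in X:\ y(Z)=0,\ g^iy\ge\beta_i-\varepsilon\ \ \forall i\}.$$

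Let $\varepsilon\to0$ and apply (10). □

**Lemma 2.** *Let $o\in\mathbb R^n$, let $v$ be a point of $F$ at maximum Euclidean distance from $o$, and let $T_1,\dots,T_{t-1}\subseteq N$. Then $v$ is a convex combination of points $y\in X$ that satisfy $y(Z)=0$ and $(o-v)(y-v)=0$, and that have at least $\lceil v(T_i)\rceil$ nonzero coordinates in each $T_i$. If $o\ge\mathbf 1$, the same is true with $Q_t^+$ in place of $Q_t$.*

**Proof.** Put $g=o-v$. For $x\in F$, the inequality $\|x-o\|\le\|v-o\|$ reads $g(x-v)\ge\frac12\|x-v\|^2$. So for every $\eta>0$ the $t$ rows

$$g(x-v)\ge0,\qquad (g+\eta\chi^{T_i})(x-v)\ge-\eta^2n/2\quad(i=1,\dots,t-1)$$

are valid for $F$. They are covering rows if $o\ge\mathbf 1$.

By Lemma 1, $v$ is a convex combination, with positive weights, of points $y\in X$ that satisfy these rows and $y(Z)=0$. The first row is tight at $v$, and hence at each $y$. The other rows then give $y(T_i)\ge v(T_i)-\eta n/2$. For small $\eta$, this exceeds $\lceil v(T_i)\rceil-1$. □

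For a real number $s$, let

$$Q[s]=\operatorname{conv}\{x\in Q:\ x\in X\ \text{ or }\ x(N)\le s\}.$$

**Theorem 3.** *For every $t\ge1$,*

$$Q[K-t]\ \subseteq\ Q_t\ \subseteq\ \operatorname{conv}(Q\cap W_t)\ \subseteq\ Q[K-(t-1)/2].$$

*In particular, $Q_2\subseteq\operatorname{conv}(Q\cap W_2)\subseteq Q_1$ and $Q_{K+1}=\operatorname{conv}(Q\cap X)$.*

**Proof.** The outer inclusions follow from Propositions 1 and 3. For the middle one, let $Q_t\neq\emptyset$, $\pi\in\mathbb R^n$ and $\Lambda>0$. Let $v$ be a point of $Q_t$ farthest from $-\Lambda\pi$. It maximizes $\|x\|^2+2\Lambda\pi x$, so

$$\pi v\ge\max\{\pi x:x\in Q_t\}-\frac{n}{2\Lambda}.$$

For any partition $T_1,\dots,T_t$, Lemma 2 with $Z=\emptyset$ gives

$$v(T_t)\le K-\sum_{i<t}\lceil v(T_i)\rceil.$$

Thus $v\in Q\cap W_t$. As $\pi$ and $\Lambda$ are arbitrary, the inclusion follows. The final statements use Theorem 2 and $W_{K+1}=X$. □

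**Example 2.** For $t<K$, the constant $(t-1)/2$ cannot be increased. Let $n=2K-t$ and write $x=(x',x_n)$. Let $X'$ be the set of points of $[0,1]^{n-1}$ with at most $K-1$ nonzero coordinates. Fix $\eta\in(0,\frac12)$ and put

$$\varepsilon=\eta/n,\qquad \ell=1-\eta-\varepsilon,\qquad v=(\tfrac12,\dots,\tfrac12,1-\eta).$$

Let $Q$ be the pyramid with apex $v$ and base $\operatorname{conv}X'\times\{\ell\}$. The vertices of the base lie in $X$, while $v\notin X$ and $v(N)=K-(t-1)/2-\eta$. We show that no $t$-row cut removes $v$, so that $Q_t=Q$.

Take $t$ rows valid for $Q$. A row with a nonnegative coefficient of $x_n$ holds on all of $X'\times[\ell,1]$. Any other row reads $x_n\le\ell+h(x')$, where $h$ is affine, $h\ge0$ on $X'$, and $h(v')\ge\varepsilon$. Scaling $h$ down only strengthens the row over $X'$, so we may assume $h(v')=\varepsilon$. If there is no such row, take $h\equiv\varepsilon$.

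By Proposition 1(ii), applied with $K-1$ and $t-1$, the point $v'$ is a convex combination, with positive weights, of points $y'\in X'$ at which all the functions $h$ agree. For each of them, $v'+(v'-y')/n$ lies in the cube and has coordinate sum at most $K-1$. Indeed, $v'$ has slack at least $1/2$ if $t\ge2$, and $v'$ and $y'$ both have sum $K-1$ if $t=1$. So this point lies in $\operatorname{conv}X'$, which gives $h(y')\le(n+1)\varepsilon$.

The points $(y',\ell+h(y'))$ therefore lie in $X$, satisfy all $t$ rows, and average to $v$.

## 5. Cutting-plane proofs and lifted inequalities

To prove that no solution of CCLP has value at least $\gamma$, we add the cutoff row $cx\ge\gamma$ to the relaxation and try to make it empty. We therefore turn to polytopes $Q$ that miss $X$. For these, the guarantee of Theorem 3 improves by half a unit, and covering rows suffice. As in facial disjunctive programming (Balas, 1979), we argue on faces of the cube.

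**Theorem 4.** *Suppose that $Q\cap X=\emptyset$.*

(i) *If $x(N)>K-t/2$ for all $x\in Q$, or if $t\ge K$, then finitely many cuts, each derived from $t$ valid covering rows, make $Q$ empty.*

(ii) *If $x(N)\le K-t$ for some $x\in Q$, then no sequence of $t$-row cuts makes $Q$ empty, whatever rows are used.*

**Proof.** Part (ii) follows from Proposition 1. For (i), it suffices to prove that $Q_t^+=\emptyset$. Suppose not, and let $Z$ be maximal such that

$$F=\{x\in Q_t^+:x(Z)=0\}\ne\emptyset .$$

Every point of $F$ has support exactly $\overline Z$. Since $F\cap X=\emptyset$, we have $|\overline Z|\ge K+1$.

If $t\ge K$, apply Lemma 1 to the rows $x_j\ge\min_{y\in F}y_j>0$ for $K$ indices $j\in\overline Z$. It shows that all other coordinates vanish on $F$, a contradiction.

Assume now that $x(N)>K-t/2$ on $Q$. For $T\subseteq\overline Z$ define

$$\Delta(T)=\max_{x\in F}\,\bigl(|T|-x(T)\bigr).$$

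We have $\Delta(\overline Z)\ge1$. Otherwise no point of $X$ would satisfy the row $x(\overline Z)\ge|\overline Z|-\Delta(\overline Z)$, contradicting Lemma 1.

Let $T$ be minimal with $\Delta(T)\ge1/2$. The function $\Delta$ is subadditive and is less than 1 on singletons. So $\Delta(T)<1$.

Choose $\Lambda>n/(1-\Delta(T))$, and let $v$ be a point of $F$ farthest from $o=\mathbf 1+\Lambda\chi^T$. It maximizes $\|x-\mathbf 1\|^2+2\Lambda(|T|-x(T))$ over $F$. Hence

$$v(T)\le|T|-\frac12+\frac{n}{2\Lambda}. \tag{12}$$

Let $N'=\overline Z\setminus T$ and $K'=K-|T|$. Take any partition $T_1,\dots,T_t$ of $N'$, and consider the points $y$ that Lemma 2 provides for $T_1,\dots,T_{t-1}$. The equation $(o-v)(y-v)=0$ gives

$$y(T)\ge v(T)-n/\Lambda\ge|T|-\Delta(T)-n/\Lambda>|T|-1 .$$

So all coordinates of $y$ in $T$ are nonzero. Counting the remaining nonzero coordinates and averaging, we obtain

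$$v(T_t)\le K'-\sum_{i<t}\lceil v(T_i)\rceil .$$

Thus the restriction of $v$ to $N'$ satisfies (4) with $q=t$ and with $K'$ in place of $K$. It has $|N'|>K'$ nonzero coordinates. By Proposition 3, $v(N')\le K'-(t-1)/2$. Adding (12),

$$v(N)\le K-\frac t2+\frac{n}{2\Lambda}.$$

For large $\Lambda$, this contradicts $\min_{x\in Q}x(N)>K-t/2$. □

**Example 3.** Let $t<K$. The following infeasible instances, which have covering rows only, show that no condition in Theorem 4 can be relaxed.

(a) Take $n=2K-t$ and the rows $x_j\ge\frac12$, $j\in N$. Then $x(N)\ge K-t/2$ on $Q$, and $\frac12\mathbf 1$ is $t$-immune. So the strict inequality in (i) is needed.

(b) Take $n=K+1$ and the rows $x_j\ge1/n$, $j\in N$. Then $Q$ has a point with $x(N)=1$, and (ii) applies. So $K$ is exactly the number of rows needed to refute all infeasible instances.

(c) Take $n=K+1$, the rows $x_j\ge\varepsilon$ for $j\le t$, and the row $x(\overline{A_t})\ge K-t+\varepsilon$, where $\varepsilon>0$ is small. Then $Q$ has a point with $x(N)=K-t+(t+1)\varepsilon$. Yet the single cut $x(\overline{A_t})\le K-t$ makes $Q$ empty.

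For $t=1$, the guarantee of half a unit needs only the inequalities (6), lifted with respect to variables fixed at zero. Let $T,C,Z$ partition $N$, and consider a covering row

$$x(T)+\mu\,x(Z)\ge\beta,$$

where $\mu>0$ and $k=\lceil\beta\rceil\ge1$. It yields the *lifted critical-set inequality*

$$x(C)\le K-k+\frac{k\mu}{\beta-k+1}\,x(Z). \tag{13}$$

To check validity, let $x\in X$ satisfy the row. If $x(T)>k-1$, then $x(C)\le K-k$. Otherwise $\mu\,x(Z)\ge\beta-k+1$, and the right-hand side of (13) is at least $K$.

A *round* adds finitely many cuts, possibly exponentially many, all derived from rows that are valid when the round begins.

**Proposition 5.** *Suppose that $Q\cap X=\emptyset$ and $x(N)>K-\frac12$ for all $x\in Q$. Then $(n-K)(\lceil\log_2(K+1)\rceil+1)$ rounds of inequalities (13) suffice to make $Q$ empty.*

**Proof.** The faces $x(Z)=0$ of $Q$ with $|Z|\ge n-K$ are empty at the outset. Suppose that those with $|Z|>p$ are empty. We show how to empty all those with $|Z|=p$ simultaneously in $\lceil\log_2(K+1)\rceil+1$ rounds.

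Let $F$ be such a face of the current polytope. As long as $F\ne\emptyset$, define $\Delta$ as in the proof of Theorem 4. Initially $\Delta<1$ on singletons.

If $T\ne\emptyset$ and $\Delta(T)<1$, then for large $\mu$ the row

$$x(T)+\mu\,x(Z)\ge|T|-\Delta(T)$$

holds at every vertex of the current polytope. In each round we add (13) for all such $T$. On $F$ it reads $x(\overline Z\setminus T)\le K-|T|$. Since $x(N)>K-\frac12$, we then have $\Delta(T)<\frac12$.

By subadditivity, after $s$ rounds $\Delta(T)<1$ whenever $|T|\le2^s$. Once this holds for a set with $|T|=K+1$, the next round empties $F$. □

## 6. Branch-and-cut

We use the branching rule of Bienstock (1996). A node is a pair $(U,Z)$ of disjoint subsets of $N$, and the root is $(\emptyset,\emptyset)$. Branching on $j\notin U\cup Z$ creates the nodes $(U,Z\cup\{j\})$ and $(U\cup\{j\},Z)$.

At node $(U,Z)$, the role of $X$ is played by the points of the cube that vanish on $Z$ and have at most $K-|U|$ nonzero coordinates outside $U$. For a real number $s\le K$, let

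$$Q(U,Z,s)=\{x\in Q:\ x(Z)=0,\ x(\overline U)\le s-|U|\}.$$

The relaxation at the node is $Q(U,Z,K)$, together with the cuts added there and at its ancestors.

Suppose that $Q\cap X=\emptyset$. Let $B_t$ be the least number of nodes in a tree whose leaves all have empty relaxations, when any finite sequence of $t$-row cuts may be added at each node free of charge. Let $B(s)$ be the least number of nodes in a tree with $Q(U,Z,s)=\emptyset$ at every leaf. Thus $B(s)$ measures branch-and-bound without cuts, with the surrogate constraint tightened to $s$.

**Theorem 5.** *For every polytope $Q\subseteq[0,1]^n$ with $Q\cap X=\emptyset$ and every $t\ge1$,*

$$B(K-t)\le B_t\le B(K-t/2).$$

**Proof.** Take a tree attaining $B_t$, and suppose that $x\in Q(U,Z,K-t)$ at some leaf. At each node $(U',Z')$ on the path from the root to this leaf,

$$x(\overline{U'})\le x(\overline U)+|U\setminus U'|\le K-|U'|-t .$$

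Apply Proposition 1(i) to the coordinates outside $U'\cup Z'$, with cardinality $K-|U'|$, keeping the other coordinates fixed. It shows that $x$ survives all cuts added at that node. So the relaxation at the leaf is nonempty, a contradiction. This proves the first inequality.

Now take a tree attaining $B(K-t/2)$, and consider a leaf $(U,Z)$ with $Q(U,Z,K)\ne\emptyset$. Put $K'=K-|U|$, and let $Q'$ be the projection of $Q(U,Z,K)$ onto the coordinates in $\overline U$. Since $Q\cap X=\emptyset$, every point of $Q'$ has more than $K'$ nonzero coordinates. In particular, $1\le K'\le|\overline U|-1$.

By the choice of the tree, every point of $Q'$ has coordinate sum greater than $K'-t/2$. Theorem 4 gives $t$-row cuts that make $Q'$ empty. The same cuts are valid at the leaf, and they make its relaxation empty. □

**Example 4.** Partition $N$ into $r=t+2$ sets $G_1,\dots,G_r$ of size $2g$. Take $K=r(g+1)-1$ and the covering rows

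$$x(G_i)\ge g+1/r,\qquad i=1,\dots,r.$$

At any node with $|U|+|Z|<g$, we can satisfy all rows with equality while setting $x_j=1$ on $U$ and $x_j=0$ on $Z$. Such a point has $x(N)=rg+1=K-t$. By Theorem 5,

$$B_t\ge2^g=2^{n/(2t+4)} .$$

Suppose instead that we introduce binary variables $z_j\ge x_j$ with $z(N)\le K$. Then row $i$ yields the cut $z(G_i)\ge g+1$, and these $r$ cuts prove infeasibility at the root.

## 7. Conclusions and further research

For one row, critical-set inequalities determine exactly which points of the LP relaxation can be cut off. Their lifted versions already refute every infeasible instance whose relaxation has $x(N)>K-\frac12$ throughout. No family of single-row cuts can refute an instance whose relaxation has a point with $x(N)\le K-1$. Comparing the incumbent value with $z(K-t)$ and $z(K-t/2)$ therefore gives a test, at the cost of two LPs, of whether $t$-row cuts can close the root gap. The test is inconclusive only between these two values.

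Our results concern what cuts can prove. They give neither efficient separation routines nor polynomial bounds on the number of cuts, so new facets of $P$ may still shorten computations.

The exact characterization for $t\ge2$ remains open. We conjecture that a point is $t$-immune iff it belongs to $W_{t+1}$. Theorem 1 proves this for $t=1$, and Proposition 4 proves the version with two covering rows and nonnegative cuts. For $n=K+1$, LP duality reduces the conjecture to packing the column maxima of a stochastic matrix of rank $r$ into $r$ unit bins. That packing result was recently proved by Lavi (2026, Corollary 6.1).
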